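# The Kernel Sets the Label Overhead of Density-Aware Farthest Point Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-Aware Farthest Point Sampling (DA-FPS) builds a training set by repeatedly taking the point that maximizes its distance to the selected set times a kernel count of its neighbors. We ask whether the kernel matters. We measure a kernel by its *label overhead*: the factor by which the budget must grow for the mean distance to the selected set to be within a constant of optimal on every data pool. For the kernels $(1-(s/\theta)^\alpha)_+$ with small bandwidth $\theta$, we determine the overhead exactly. For $\alpha\le1$ it is the largest number of the form $1+1/m$ that does not exceed $2^{\alpha/(2-\alpha)}$ in Euclidean spaces, or $2^\alpha$ in general metric spaces. It is infinite for every kernel that is flat at the origin, including the uniform kernel of DA-FPS. Changing only the kernel therefore turns a rule that can need order $b\log(n/b)$ labels from a pool of size $n$ into one that needs $(1+\varepsilon)b$, in every dimension.

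## 1 Introduction

When labels are expensive, a training set often has to be chosen from the features alone. For Lipschitz regression models, the prediction error at a point is controlled by its distance to the nearest training point. A selection method aimed at the mean error should therefore make the mean of these distances small.

Climaco and Garcke (2025) proposed DA-FPS to reduce the mean error. The method modifies Farthest Point Sampling (FPS) by multiplying the distance of each candidate by a weight. The weight counts neighbors with a uniform kernel whose radius is that same distance. They prove that DA-FPS minimizes the largest weighted distance within a factor $2k$, where $k$ is the neighborhood size, and they report lower mean errors on molecular data. Their analysis does not compare the mean distance of the selected set with the best possible one.

The uniform kernel looks like a harmless choice, since in density estimation the shape of the kernel has little effect (Silverman, 1986). This work asks whether the same is true inside the selection loop: **how many labels does the choice of kernel cost?**

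The answer depends on the sharpness of the kernel at the origin. With a flat top, no constant multiple of the budget suffices for a constant-factor approximation. With a narrow triangular kernel, the threshold is exactly twice the budget. Sharper cusps lower the threshold in jumps, to $3/2$, $4/3$, $5/4$ and so on. We locate every jump, for Euclidean and for general metric data. The thresholds are the same for the mean distance, the root mean squared distance, and all higher power means.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main theorem, and Section 5 explains its mechanism. Section 6 gives the upper and lower bounds from which the theorem follows. All proofs are in the appendices.

## 2 Related work

FPS approximates the smallest possible fill distance within a factor two (Gonzalez, 1985). Dyer and Frieze (1985) treat fixed weights, and Climaco and Garcke (2025) treat the changing weights of DA-FPS. These results concern a maximum of distances.

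Making the sum of distances small with one nested sequence is the incremental median problem. Mettu and Plaxton (2003) solve it within a constant factor without extra points. Chrobak et al. (2008) and Lin et al. (2010) improve the constant. The work of Mettu and Plaxton is the closest to ours. Their value of a ball is a triangular kernel sum, and they find each new point by descending recursively through smaller and smaller balls. We do not improve these approximation constants. We determine what a rule of the DA-FPS type achieves, where one score is maximized and there is no descent.

Two other one-step rules are well studied. Sampling with probability proportional to a power of the distance gives a constant factor in expectation with $(1+\varepsilon)b$ points (Wei, 2016), and Kaplan and Naori (2026) give tight bounds for the metric median objective. For the deterministic rule that maximizes the decrease in cost, the bounds of Hsu and Telgarsky (2016) need a good initial solution or lose a logarithmic factor in the number of points. We know of no earlier deterministic rule of the FPS type with a $(1+\varepsilon)b$ guarantee, and of no result relating such a guarantee to the kernel.

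Our proofs borrow two ideas. Treating a score threshold as the price of a center is standard in facility location (Jain and Vazirani, 2001; Mettu and Plaxton, 2003). Discarding the squared norm of a sum of vectors is the argument behind the simplex bound for spherical codes (Rankin, 1955). The tendency of concave location objectives to be minimized at data points is also known; see Bavaud (2011). We need a sharp and stable form of it.

## 3 Problem definition

In this section we define the cost of a training set, the selection rule for a general kernel, and the label overhead.

A *pool* $D$ is a family of $n$ points in a metric space with distance $d$. Repetitions are allowed and counted. The pool is *Euclidean* if it lies in a Euclidean space of any dimension. Fix $\nu\ge1$ and put

$$\Phi(L)=\sum_{y\in D}d(y,L)^\nu,\qquad \Phi_b^*=\min_{O\subset D,\ 1\le|O|\le b}\Phi(O).$$

Under their Lipschitz assumptions, Climaco and Garcke (2025, Appendix C) bound the expected error at $y$ by a constant times $d(y,L)$, plus noise and training error terms. Hence $(\Phi(L)/n)^{1/\nu}$ controls the $\nu$-th power mean of these errors over the pool.

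A *kernel* is a non-increasing function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ and $K(s)=0$ for $s>1$. Let $\mathcal N_k(x)$ consist of the $k$ pool points nearest to $x$, including $x$, with ties broken arbitrarily. The *score* of $x$ is

$$S_L(x)=\sum_{y\in\mathcal N_k(x)}F\big(d(x,L),d(x,y)\big),\qquad F(r,a)=r^\nu K(a/r),\quad F(0,a)=0.$$

> **Algorithm 1 (DA-FPS with kernel $K$).** Choose any $x_1\in D$ and set $L_1=\{x_1\}$. For $i=2,\dots,n$, choose an unselected point $x_i$ maximizing $S_{L_{i-1}}$, and set $L_i=L_{i-1}\cup\{x_i\}$. For $N>n$, set $L_N=D$.

For $\nu=1$ and $K=\mathbf 1_{[0,1]}$, the score is $d(x,L)$ times the number of pool points within that distance of $x$, capped at $k$. This is the original DA-FPS without its optional initial FPS phase. The largest score is then its estimated weighted fill distance. For $k=1$, the algorithm is FPS.

The function $F$ is non-decreasing in $r$ and non-increasing in $a$. Therefore scores never increase as $L$ grows, and

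$$S_L(x)\ \ge\ \sum_{y\in A}F\big(d(x,L),d(x,y)\big)\qquad\text{for all }A\subset D\text{ with }|A|\le k.\tag{1}$$

**Definition 3.1.** Fix a class of pools and let $k=n$. A number $\beta$ is *admissible* for $K$ if there is a constant $C$ such that

$$\Phi(L_N)\le C\,\Phi_b^*\qquad\text{whenever }N\ge\beta b,$$

for every pool in the class, every run of Algorithm 1 and every $b\ge1$. The *label overhead* of $K$ is the infimum of the admissible numbers, or $\infty$ if there are none.

Taking $k=n$ separates the effect of the kernel from that of the neighborhood size. Our upper bound will cover every $k$.

## 4 The label overhead of a kernel

In this section we state the main result. It concerns the kernels

$$K_{\alpha,\theta}(s)=\big(1-(s/\theta)^\alpha\big)_+,\qquad \alpha>0,\quad 0<\theta\le1.$$

The triangular kernel has $\alpha=1$, the Epanechnikov kernel has $\alpha=2$, and the uniform kernel corresponds to $\alpha\to\infty$. For $0<\alpha\le1$, define

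$$\tau=\begin{cases}2^{\alpha/(2-\alpha)}&\text{for Euclidean pools},\\ 2^{\alpha}&\text{for general metric pools},\end{cases}$$

and

$$m=\Big\lceil\frac1{\tau-1}\Big\rceil,\qquad g=1-(m-1)(\tau-1)\in(0,1],\qquad \theta_0=\frac{(g/4)^{1/\alpha}}{64\,\nu m}.\tag{2}$$

**Theorem 4.1.** *The following hold for Euclidean pools and for general metric pools, each with its own value of $\tau$.*

1. *If $0<\alpha\le1$ and $\theta\le\theta_0$, the label overhead of $K_{\alpha,\theta}$ is exactly $1+1/m$.*
2. *If $1-K(s)=o(s)$ as $s\to0$, the label overhead of $K$ is infinite. This includes the uniform kernel and every $K_{\alpha,\theta}$ with $\alpha>1$.*

The first values are as follows, with endpoints rounded.

| Label overhead | Euclidean pools | General metric pools |
|---|---|---|
| $\infty$ | $\alpha>1$ | $\alpha>1$ |
| $2$ | $\alpha=1$ | $\alpha=1$ |
| $3/2$ | $0.738\le\alpha<1$ | $0.585\le\alpha<1$ |
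| $4/3$ | $0.587\le\alpha<0.738$ | $0.415\le\alpha<0.585$ |
| $5/4$ | $0.487\le\alpha<0.587$ | $0.322\le\alpha<0.415$ |

The overhead does not depend on $\nu$, and the Euclidean value is already attained in dimension $2m$. The theorem follows from Theorems 6.2, 6.4 and 6.5 below.

## 5 Simple illustration of the overhead

This section is informal and is not used in the proofs.

Consider a heavy cluster at distance $R$ from the selected set, with a stray point a small distance $\delta$ behind it. The stray point gains a factor $1+\delta/R$ in distance. If the kernel is flat, it loses almost no weight, so it is selected instead of the cluster. The same can happen again at scale $\delta$, and at each smaller scale. Logarithmically many labels are then spent on one cluster.

A narrow cusp prevents this. Among nearby candidates, the rule now roughly minimizes $\sum_y d(x,y)^\alpha$, which for one cluster is smallest at the cluster. With several clusters, a label can still be wasted. Place $p$ equal clusters at the vertices of a regular simplex of circumradius one, and a stray point at its center. The center is at least as good as a vertex when

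$$p\le(p-1)\Big(\frac{2p}{p-1}\Big)^{\alpha/2},$$

which is equivalent to $p\ge m+1$. Repeating this configuration inside each cluster gives an $(m+1)$-ary tree. With $b$ leaves it has about $b/m$ inner nodes, and each of them takes a label.

The main difficulty is to show that unequal masses, unequal distances and diffuse background points cannot waste more.

## 6 Analysis of DA-FPS with a general kernel

In this section we state the geometric inequality behind the upper bound, the upper bound itself, and the two lower bounds.

For $0<\alpha\le1$, put $\gamma=1$ in the Euclidean case and $\gamma=\alpha2^{\alpha-1}/(2^\alpha-1)$ in the metric case. In both cases $\alpha\le\gamma\le1$.

**Lemma 6.1.** *Fix a point $x$ and write $\|y\|=d(x,y)$. Let $G$ be a finite family of points at positive distance from $x$, split into at most $m$ groups. Suppose that $d(y,z)\le(g/4)^{1/\alpha}\|y\|$ whenever $y$ and $z$ lie in the same group. Then, with $\mu=\sum_{y\in G}\|y\|^{\alpha-\gamma}$,*

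$$E:=\sum_{z\in G}\|z\|^{\alpha-2\gamma}\sum_{y\in G}\big(d(z,y)^\alpha-\|y\|^\alpha\big)\ \le\ -\frac{g}{4m}\,\mu^2.$$

The proof is in Appendix A. The lemma says that a point outside $m$ tight groups is beaten by a member of one of them, whatever their masses and distances.

**Theorem 6.2.** *Let $K=K_{\alpha,\theta}$ with $0<\alpha\le1$ and $\theta\le\theta_0$. There is a constant $C=C(\alpha,\theta,\nu)$ such that, for every pool, every $k$, every $b$ and every $N>(1+1/m)b$,*

$$\Phi(L_N)\ \le\ C\Big(1+\frac{b+n/k}{N-(1+1/m)\,b}\Big)\Phi_b^*.$$

The proof, with an explicit constant, is in Appendix B. The bound does not involve the dimension or the spread of the data. It also gives a rule for the neighborhood size: $k\ge n/b$ is enough. Choosing $\alpha\le1$ with $2^\alpha\le1+\varepsilon/2$ and using $1+1/m\le\tau$ gives the following.

**Corollary 6.3.** *For every $\varepsilon>0$ and $\nu\ge1$ there are a kernel and a constant $C$ such that every run of Algorithm 1, on every metric pool, satisfies $\Phi(L_{\lceil(1+\varepsilon)b\rceil})\le C\,\Phi_b^*$ for all $b\ge n/k$ simultaneously.*

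The factor $1+1/m$ in Theorem 6.2 cannot be lowered.

**Theorem 6.4.** *Let $K$ be as in Theorem 6.2, let $k=n$, and let $0<\beta<1+1/m$. For every $C$ there are arbitrarily large budgets $b$, each with a pool and a starting point, such that $\Phi(L_{\lceil\beta b\rceil})>C\,\Phi_b^*$ however ties are broken. In the Euclidean case the pools lie in $\mathbb R^{2m}$.*

**Theorem 6.5.** *Suppose that $1-K(s)=o(s)$ as $s\to0$. There is $c=c(K,\nu)>0$ such that, for every $b$, there are pools in $\mathbb R^b$ with $n/b$ arbitrarily large, each with a starting point, for which*

$$\Phi(L_N)\ \ge\ \tfrac13\sqrt{n/b}\;\Phi_b^*>0\qquad\text{whenever }N\le c\,b\log(n/b).$$

*This holds for every $k$, and also if the run begins with an FPS phase.*

The proofs are in Appendices C and D. The case $b=1$ of Theorem 6.5 shows that flat kernels have infinite overhead already on the real line.

**Remark 6.6.** Some restriction on the bandwidth is necessary in the metric case. Let $\theta>1/2$ and fix an integer $p>1/K_{\alpha,\theta}(1/2)$. Take the complete bipartite graph metric with $p$ locations of multiplicity $M$ on one side and $J$ single points on the other. Start at a single point. Every other single point has score at least $2^\nu pMK_{\alpha,\theta}(1/2)>M$, while a repeated point has score $M$. Hence $\Phi(L_J)=pM$ and $\Phi_p^*\le J$. Since $J$ and $M$ are arbitrary, the overhead is infinite.

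The change of kernel adds little computation. Given sorted neighbor lists, the score is obtained from a prefix sum of the numbers $d(x,y)^\alpha$, and the relevant prefix only shrinks. Selecting $N$ points then takes $O(nN)$ distance evaluations and $O(nN+nk)$ further arithmetic operations.

## 7 Conclusion

The kernel decides the worst-case number of labels that DA-FPS needs. Flat kernels can lose a logarithmic factor. Narrow cusps of exponent $\alpha\le1$ lose exactly the factor $1+1/m$, which tends to one as $\alpha\to0$.

These are worst-case statements, and they do not contradict the good empirical performance of the uniform kernel. Our bandwidth $\theta_0$ is very small, and our constant $C$ grows at least exponentially in $m$. The overhead at moderate bandwidths and in dimensions below $2m$ remains open. We have not tested cusp kernels on real data.

## A Proof of Lemma 6.1

**Step 1: two scalar inequalities.** With the metric value of $\gamma$,

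$$(1+s)^\alpha-1\le(2^\alpha-1)\,s^\gamma\qquad(s>0).\tag{3}$$

Indeed, $\varphi(u)=\log((1+e^u)^\alpha-1)$ has derivative $\alpha(1-v)/(1-v^\alpha)$, where $v=1/(1+e^u)$. By concavity of $v^\alpha$, the chord slope $(1-v^\alpha)/(1-v)$ is non-increasing in $v$ and lies in $[\alpha,1]$. So $\varphi$ is concave and $\gamma=\varphi'(0)\in[\alpha,1]$. Inequality (3) says that $\varphi$ lies below its tangent at $0$.

Next, for $1\le P\le2$ and $u,v>0$,

$$(u+v)^P\le u^P+v^P+(2^P-2)(uv)^{P/2}.\tag{4}$$

Inequalities of this kind are known (see Jameson, 2014), and we include a proof. By homogeneity and symmetry, take $u=e^s$ and $v=e^{-s}$ with $s\ge0$. Equality holds at $s=0$. The derivative of $(u+v)^P-u^P-v^P$ in $s$ equals $-P(u+v)^P\psi(u/(u+v))$, where

$$\psi(\xi)=\xi^P-(1-\xi)^P-(2\xi-1).$$

On $[1/2,1]$ the function $\psi$ is concave and vanishes at both ends. So $\psi\ge0$ there, which proves (4).

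**Step 2: a bound for every pair.** Put $w(y)=\|y\|^{\alpha-\gamma}$ and

$$f(y,z)=\Big(\frac{\|y\|}{\|z\|}\Big)^{\gamma}\Big(\frac{d(y,z)^\alpha}{\|y\|^\alpha}-1\Big),\qquad H(y,z)=\frac{f(y,z)+f(z,y)}2.$$

Then $E=\sum_{y,z\in G}w(y)w(z)H(y,z)$.

In the metric case, the triangle inequality and (3) with $s=\|z\|/\|y\|$ give $H\le\tau-1$.

In the Euclidean case, take $x$ as the origin. Put $q=1-\alpha/2$, $a=\|y\|$ and $c=\|z\|$. Then

$$2ac\,H(y,z)=(a^{2q}+c^{2q})\,\|y-z\|^{\alpha}-a^2-c^2.$$

Apply the weighted AM–GM inequality, and then (4) with $P=1/q$, for which $2^P=2\tau$:

$$\begin{aligned}(a^{2q}+c^{2q})\|y-z\|^\alpha&\le q\,(a^{2q}+c^{2q})^{1/q}+(1-q)\|y-z\|^2\\&\le a^2+c^2+2q(\tau-1)ac-2(1-q)\langle y,z\rangle.\end{aligned}$$

With $\hat y=y/\|y\|$, this gives

$$H(y,z)\le q(\tau-1)-(1-q)\langle\hat y,\hat z\rangle.\tag{5}$$

The metric bound is (5) with $q=1$ and the last term omitted. From now on we treat both cases together.

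**Step 3: summation.** Suppose that $y$ and $z$ lie in the same group, possibly with $y=z$. The second factors in $f(y,z)$ and $f(z,y)$ are then at most $g/4-1<0$. The first factors are reciprocal, so their mean is at least one. Hence $H(y,z)\le g/4-1$.

The right side of (5) is at least $q\tau-1$. For pairs in the same group, (5) therefore remains true after subtracting $q\tau-g/4>0$ from its right side.

Let $\mu_1,\mu_2,\dots$ be the total $w$-weights of the groups. The inner products sum to $\|\sum_y w(y)\hat y\|^2\ge0$, and $\sum_j\mu_j^2\ge\mu^2/m$. Thus

$$E\le q(\tau-1)\mu^2-\Big(q\tau-\frac g4\Big)\frac{\mu^2}m=\Big(\frac g4-qg\Big)\frac{\mu^2}{m}\le-\frac g{4m}\mu^2.$$

Here we used $\tau-m(\tau-1)=g$ and $q\ge1/2$. ∎

## B Proof of Theorem 6.2

By (2),

$$\theta\le\frac1{256},\qquad 64\theta\le(g/4)^{1/\alpha},\qquad \nu\theta\le\frac g{8m}.$$

Let $O$ attain $\Phi_b^*$. We may assume $N<n$. Put $t=S_{L_N}(x_{N+1})$, the largest score after $N$ selections. If $t=0$, then $\Phi(L_N)=0$, so assume $t>0$.

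Call $i=2,\dots,N+1$ the *steps*. For each step put

$$r_i=d(x_i,L_{i-1}),\qquad Y_i=\{y\in\mathcal N_k(x_i):d(x_i,y)<\theta r_i\}.$$

Since scores never increase, $x_i$ had score at least $t$ when it was selected. Hence

$$t\le r_i^\nu|Y_i|,\qquad\text{and}\qquad r_j\le d(x_i,x_j)\ \text{ for }i<j.\tag{6}$$

Steps 1 to 4 of the proof bound $t$. Step 5 turns this into a bound on the cost.

**Step 1: a forest.** The *parent* of a step $j$ is the largest step $i<j$ with $d(x_i,x_j)\le4\theta r_i$, if there is one. Let $B_i$ be the closed ball of radius $2\theta r_i$ around $x_i$. We claim:

$$\text{if }y\in B_i\cap B_{i'}\text{ and }i<i',\text{ then }i\text{ has a child }j\text{ with }d(y,x_j)\le8\theta\,d(x_i,x_j).\tag{7}$$

Let $j>i$ be the smallest step with $d(y,x_j)\le8\theta r_j$. It exists because $i'$ qualifies. By (6),

$$d(x_i,x_j)\le2\theta r_i+8\theta\,d(x_i,x_j),$$

so $d(x_i,x_j)\le4\theta r_i$. Therefore $j$ has a parent $j'\ge i$. Since $r_j\le4\theta r_{j'}$, we get

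$$d(y,x_{j'})\le(32\theta^2+4\theta)r_{j'}\le8\theta r_{j'}.$$

The minimality of $j$ forces $j'=i$. Together with (6), this proves (7).

For each $o\in O$ that lies in some $B_i$, *mark* the largest such $i$. At most $b$ steps are marked. Call a step *ordinary* if it is unmarked and has at most $m$ children. For an ordinary step $i$, let

$$Z_i=\{y\in Y_i:\ d(y,x_j)>16\theta\,d(x_i,x_j)\text{ for every child }j\text{ of }i\}.$$

These sets are pairwise disjoint, by (7) and $Y_i\subset B_i$.

**Step 2: the scale of an ordinary step.** Fix an ordinary step $i$ and drop its index from $r_i$, $Y_i$ and $Z_i$. Write $\|y\|=d(x_i,y)$ and $\rho=\theta r$. Let $\delta>0$ be the minimum of $\rho$ and the numbers $\|x_j\|$ over the children $j$ of $i$. Then

$$d(y,O)\ge8\theta\delta\qquad\text{for all }y\in Z.\tag{8}$$

Indeed, a point $o\in O$ outside $B_i$ has $d(y,o)>\rho\ge\delta$. A point $o\in O$ inside $B_i$ also lies in a later ball, because $i$ is unmarked. By (7) it is within $8\theta\|x_j\|$ of $x_j$ for some child $j$. Thus $d(y,o)>8\theta\|x_j\|\ge8\theta\delta$.

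Next let $W=\{y\in Y:\|y\|\le2\delta\}$. Then

$$t\le(2\delta/\theta)^\nu\,|W|.\tag{9}$$

If $2\delta\ge\rho$, then $W=Y$ and $r\le2\delta/\theta$, so (6) gives (9). Otherwise $\delta=\|x_j\|$ for some child $j$, and $r_j\le\delta$. The set $Y_j$ consists of at most $k$ points, all within $2\delta$ of $x_i$. Since $2\delta<\rho$,

$$|W|=\min\big(k,\ |\{y\in D:\|y\|\le2\delta\}|\big)\ge|Y_j|.$$

Now (6) at step $j$ gives $t\le\delta^\nu|W|$, and (9) follows.

**Step 3: the greedy choice makes $Z$ large.** We show that

$$|W|\le\frac{65m}{g}\,|Z|.\tag{10}$$

Let $G=Y\setminus Z$. If $G$ is empty, (10) is clear. Otherwise assign each $y\in G$ to a child $j$ with $d(y,x_j)\le16\theta\|x_j\|$. For $y$ and $z$ assigned to $j$,

$$\|y\|\ge\|x_j\|/2\ge\delta/2,\qquad d(y,z)\le32\theta\|x_j\|\le64\theta\|y\|.$$

So Lemma 6.1 applies with $x=x_i$, and $E\le-g\mu^2/(4m)$.

For a lower bound on $E$, fix $z\in G$. We have $d(z,L_{i-1})\ge r-\|z\|>0$. For every $a\ge0$, Bernoulli's inequality and $\nu\ge\alpha$ give

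$$F(r-\|z\|,a)\ge r^\nu\Big(1-\frac{\nu\|z\|}r-\frac{a^\alpha}{\rho^\alpha}\Big).$$

The score of $x_i$ at step $i$ is $r^\nu\sum_{y\in Y}(1-\|y\|^\alpha/\rho^\alpha)$, and it is at least the score of $z$. Applying (1) to $z$ with $A=Y$ yields

$$\sum_{y\in Y}\big(d(z,y)^\alpha-\|y\|^\alpha\big)\ge-\nu\theta\,|Y|\,\|z\|\,\rho^{\alpha-1}.$$

Each term on the left is at most $\|z\|^\alpha$, because $d^\alpha$ satisfies the triangle inequality. Remove the terms with $y\in Z$ and multiply by $\|z\|^{\alpha-2\gamma}$:

$$\|z\|^{\alpha-2\gamma}\sum_{y\in G}\big(d(z,y)^\alpha-\|y\|^\alpha\big)\ge-\|z\|^{\alpha-\gamma}\Big(|Z|\,\|z\|^{\alpha-\gamma}+\nu\theta\,|Y|\,\|z\|^{1-\gamma}\rho^{\alpha-1}\Big).$$

Put $\kappa=(\delta/2)^{\alpha-\gamma}$. We have $\alpha\le\gamma\le1$, and $\delta/2\le\|y\|<\rho$ for all $y\in G$. Therefore $\|z\|^{\alpha-\gamma}\le\kappa$ and

$$|Y|\,\|z\|^{1-\gamma}\rho^{\alpha-1}\le(|G|+|Z|)\,\rho^{\alpha-\gamma}\le\mu+\kappa|Z|.$$

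Summing over $z\in G$ gives $E\ge-\mu\,(2\kappa|Z|+\nu\theta\mu)$. Comparing the two bounds on $E$ and using $\nu\theta\le g/(8m)$, we obtain

$$\mu\le\frac{16m}g\,\kappa\,|Z|.$$

On the other hand, $\mu\ge|W\cap G|\,(2\delta)^{\alpha-\gamma}\ge|W\cap G|\,\kappa/4$. Hence $|W\cap G|\le64m|Z|/g$, and (10) follows.

**Step 4: counting.** By (8), (9) and (10), every ordinary step satisfies

$$\sum_{y\in Z_i}d(y,O)^\nu\ge c_0\,t,\qquad c_0=\frac{g\,(4\theta^2)^\nu}{65m}.$$

The sets $Z_i$ are disjoint, so there are at most $\Phi_b^*/(c_0t)$ ordinary steps.

Let $N_0$ be the number of steps with at most $m$ children. Each is marked or ordinary, so $N_0\le b+\Phi_b^*/(c_0t)$. The forest has $N$ vertices and fewer than $N$ edges. Hence $(m+1)(N-N_0)\le N$, that is, $N\le(1+1/m)N_0$. Therefore

$$t\le\frac{2\,\Phi_b^*}{c_0\,\big(N-(1+1/m)b\big)}.\tag{11}$$

**Step 5: from scores to cost.** Let $\eta=2^{-1/\alpha}\theta$, so that $K(\eta)=1/2$. Assign each pool point to a nearest point of $O$. For $o\in O$, put $R=d(o,L_N)$, and let $U$ consist of the points assigned to $o$ that are within $\eta R$ of it. By (1),

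$$t\ge S_{L_N}(o)\ge\tfrac12R^\nu\min(k,|U|).$$

Every point of $U$ is within $2R$ of $L_N$. So $U$ contributes at most $2^{\nu+1}t\,(1+|U|/k)$ to $\Phi(L_N)$. Every other point $y$ assigned to $o$ has $d(y,L_N)\le(1+1/\eta)\,d(y,o)$. Summing over $o$,

$$\Phi(L_N)\le(1+1/\eta)^\nu\,\Phi_b^*+2^{\nu+1}\,t\,(b+n/k).$$

With (11), this proves the theorem for $C=\max\{(1+1/\eta)^\nu,\ 2^{\nu+2}/c_0\}$. ∎

## C Proof of Theorem 6.4

Let $p=m+1$, so that $\tau\ge p/m$. Put $\sigma=2$ in the metric case and $\sigma=\sqrt{2p/m}$ in the Euclidean case. In the first case $\sigma^\alpha=\tau$. In the second, $\sigma^\alpha=\tau^{1-\alpha/2}(p/m)^{\alpha/2}$. In both,

$$(p-1)\,\sigma^\alpha\ge p.\tag{12}$$

Let $b=p^h$, $N=\lceil\beta b\rceil$ and $J\ge\max(N,h)+2$. Throughout, $\lambda>0$ is sufficiently small in terms of $\alpha$, $\theta$ and $\nu$, and $\xi=5\lambda^2$.

**Step 1: the pool.** The points are the words of length at most $J$ over $\{1,\dots,p\}$. For distinct words $u$ and $v$ whose longest common prefix has length $j-1$, we arrange that, up to a factor in $[1-\xi,1+\xi]$,

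$$d(u,v)=\begin{cases}\lambda^j&\text{if one is a prefix of the other},\\ \sigma\lambda^j&\text{otherwise}.\end{cases}\tag{13}$$

In the metric case, join each word of length $j-1$ to all its proper extensions by edges of length $\lambda^j$, and take shortest paths. An edge leaving the set of words with a given prefix of length $j$ has length at least $\lambda^j$ and ends at a word of length less than $j$. This gives (13) exactly.

In the Euclidean case, write $\mathbb R^{2m}=V_0\oplus V_1$ with orthogonal summands of dimension $m$. In each summand fix a regular simplex of $p$ unit vectors. Its edges have length $\sigma$. Let $e_{j,a}$ be vertex $a$ of the simplex in $V_{j\bmod2}$, and map the word $a_1\dots a_l$ to $\sum_{j\le l}\lambda^je_{j,a_j}$.

The difference of two words is then $\lambda^j(f_0+\lambda f_1+\lambda^2f_2+\cdots)$. Here $\|f_0\|$ is $1$ or $\sigma$ according to the two cases, $f_0\perp f_1$, and $\|f_i\|\le2$ for all $i$. The term $\lambda f_1$ changes the norm by at most $2\lambda^2$, and the remaining terms by at most $3\lambda^2$. This gives (13).

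**Step 2: a word is selected before its extensions.** Start at the empty word. We show by induction that $L_1,\dots,L_N$ are closed under taking prefixes.

Let $L$ be prefix-closed with $|L|<N$. Let $v\notin L$ be a word all of whose proper prefixes are in $L$. Its length $l$ is at most $J-2$. It suffices to show that $S_L(v)>S_L(w)$ for every proper extension $w$ of $v$.

Divide all distances by $\lambda^l$. Let $T$ consist of $v$ and its extensions, none of which is selected. By (13), every $w\in T$ has $d(w,L)\in[1-\xi,1+\xi]$ and is at distance at least $1-\xi$ from all words outside $T$. Also, $T$ has diameter at most $3\lambda$. Thus exactly the words of $T$ contribute to $S_L(w)$. In this range $0\le\partial F/\partial r\le2\nu$, so

$$\big|S_L(w)-|T|+\theta^{-\alpha}\Sigma(w)\big|\le2\nu\xi\,|T|,\qquad\Sigma(w):=\sum_{y\in T}d(w,y)^\alpha.\tag{14}$$

The set $T\setminus\{v\}$ consists of $p$ branches of equal size $M$. By (13),

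$$\Sigma(v)\le(1+\xi)\,pM\lambda^\alpha.$$

Now let $w\in T\setminus\{v\}$. The $(p-1)M$ words in the other branches are at distance at least $(1-\xi)\sigma\lambda$ from $w$. At least $M/2$ words in its own branch differ from $w$ and share with it a longest common prefix of length $l+1$. They are at distance at least $(1-\xi)\lambda^2$. By (12),

$$\Sigma(w)\ge(1-\xi)\,M\big(p\lambda^\alpha+\tfrac12\lambda^{2\alpha}\big).$$

For small $\lambda$ it follows that $\Sigma(w)-\Sigma(v)\ge M\lambda^{2\alpha}/4$. Since $|T|\le(p+1)M$, inequality (14) gives

$$S_L(v)-S_L(w)\ge M\Big(\frac{\lambda^{2\alpha}}{4\theta^\alpha}-20\nu(p+1)\lambda^2\Big).$$

For $\alpha<1$ this is positive when $\lambda$ is small. For $\alpha=1$ we have $p=2$ and $1/(4\theta)\ge64\nu>60\nu$, so it is again positive.

**Step 3: the costs.** Suppose that $L_N$ contains $a$ words of length $h$. Being prefix-closed, it contains at least $a/p^i$ words of length $h-i$. Hence

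$$N\ge a\,(1+p^{-1}+\dots+p^{-h}).$$

Since $\beta<p/(p-1)$, there is $\varepsilon>0$, depending only on $\beta$ and $p$, such that $a\le(1-\varepsilon)b$ for all large $h$.

Let $Q$ be the number of words with a given prefix of length $h$. If this prefix is not selected, all $Q$ words are at distance at least $\lambda^h/2$ from $L_N$. Thus

$$\Phi(L_N)\ge\varepsilon\,bQ\,(\lambda^h/2)^\nu.$$

The $b$ words of length $h$ are within $2\lambda^{h+1}$ of all longer words, and within distance $1$ of the fewer than $b$ shorter words. Thus

$$\Phi_b^*\le bQ\,(2\lambda^{h+1})^\nu+b.$$

As $J\to\infty$ we have $Q\to\infty$, so the ratio $\Phi(L_N)/\Phi_b^*$ eventually exceeds $\frac\varepsilon2(4\lambda)^{-\nu}$. This exceeds $C$ when $\lambda$ is small. ∎

## D Proof of Theorem 6.5

**Step 1: the pool.** Since $1-K(s)=o(s)$, we can fix $\lambda\in(0,1/4]$ with $(1+\lambda)K(\lambda)\ge1+\lambda/2$. For $J\ge2$, let $M=\lceil5\lambda^{-2\nu J}\rceil$, so that $M\ge5(J+1)/\lambda$.

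The pool contains the origin of $\mathbb R^b$, which is the starting point. On each coordinate axis it contains $M$ copies of the point with coordinate $1$, and single points with coordinates

$$a_j=1-(-\lambda)^j,\qquad j=1,\dots,J.$$

The origin is $a_0$. A point on one axis is strictly closer to the origin than to any nonzero point on another axis. The other axes therefore affect neither its distance to the selected set nor its score.

**Step 2: the order of selection.** Suppose that the selected points on an axis are $a_0,\dots,a_{j-1}$, with $j\le J$, and put $R=\lambda^{j-1}$. The point $a_j$ is at distance $(1+\lambda)R$ from the selected set and at distance $\lambda R$ from the repeated point. By (1), its score is at least

$$\min(k,M)\,R^\nu(1+\lambda)^\nu K(\lambda)\ \ge\ \min(k,M)\,R^\nu(1+\lambda/2)^\nu.$$

Every other unselected point on the axis is within $(1+\lambda^2)R$ of $a_{j-1}$. Its score is at most

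$$\min(k,M+J+1)\,R^\nu(1+\lambda/4)^\nu.$$

The first bound is strictly larger, because

$$\frac{\min(k,M+J+1)}{\min(k,M)}\le1+\frac\lambda5<\frac{1+\lambda/2}{1+\lambda/4}.$$

So on each axis, $a_1,\dots,a_J$ are selected in this order before the repeated point. The argument allows $k$ to change between steps. It therefore covers an initial FPS phase, in which $k=1$.

**Step 3: the costs.** If $N\le bJ/2$, at least $b/2$ axes have received at most $J$ points besides the origin. On these axes the repeated point is at distance at least $\lambda^J$ from $L_N$. Hence $\Phi(L_N)\ge bM\lambda^{\nu J}/2$.

Selecting the repeated point on every axis shows that $0<\Phi_b^*\le1+b\lambda/(1-\lambda)\le2b$. Since $M\le n/b\le2M$,

$$\frac{\Phi(L_N)}{\Phi_b^*}\ge\frac{M\lambda^{\nu J}}4\ge\frac{\sqrt M}2\ge\frac13\sqrt{\frac nb}.$$

Finally, $n/b\le12\lambda^{-2\nu J}$, so $J/2\ge c\log(n/b)$ for some $c>0$ depending only on $\lambda$ and $\nu$. Letting $J\to\infty$ makes $n/b$ arbitrarily large. ∎
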